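# A Tight Characterization of Memorization by Deep Threshold Networks on Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

The known ways to memorize $n$ points in $d$ dimensions with few threshold neurons require assumptions on the data. Baum (1988) uses $O(\lceil n/d\rceil)$ neurons for points in general position, and Rajput, Sreenivasan, Papailiopoulos and Karbasi (2021) use $\widetilde O(1/\delta+\sqrt n)$ neurons for $\delta$-separated points. In this work, we determine the number of neurons needed for **every** dataset $X$. Up to a universal constant factor and an additive term polylogarithmic in $d$, it equals $h(X)+\kappa(X)$. Here $h(X)$ is the number of hyperplanes needed to separate oppositely labeled points under the worst labeling. The quantity $\kappa(X)$ is the least $k\ge2$ such that, for all $r$, no affine subspace of dimension $r-1$ contains more than $k(k+r)\log k$ points. Networks of constant depth attain this bound. The proof builds error-correcting codes out of hyperplanes, using a Sylvester–Gallai theorem and the Upper Bound Theorem for polytopes.

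## 1 Introduction

A neural architecture *memorizes* a dataset if it can fit every labeling of it. The size at which this becomes possible marks the onset of overparameterization, and it has been studied since the 1980s.

For threshold networks, Baum (1988) showed that $O(\lceil n/d\rceil)$ neurons memorize any $n$ points in general position in $\mathbb R^d$. He asked whether depth could bring this down to $O(\sqrt n)$. Vershynin (2020) obtained such a bound, up to logarithms, for well-separated unit vectors. Rajput et al. (2021) reduced the dependence on the separation $\delta$ from exponential to nearly linear. They also derived lower bounds from a geometric observation: the first layer must place a hyperplane between any two points with different labels.

These results do not say how many neurons a given dataset needs. As Rajput et al. point out, general position and separation are incomparable assumptions. Many datasets satisfy neither, and the bounds can be far too large even when they apply. Their lower bound suggests a more basic question. Apart from the cost of separating the points by hyperplanes, what else can make a dataset hard to memorize?

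We show that there is just one other obstruction, namely that too many points lie in one affine subspace.

**Theorem 1 (Informal).** *Every dataset $X\subset\mathbb R^d$ is memorized by a threshold network of constant depth with $O(h(X)+\kappa(X)+\operatorname{polylog} d)$ neurons.*

The formal definitions are in Section 3. The bound cannot be improved on any dataset, apart from its last term.

**Theorem 2 (Informal).** *For every dataset $X$, a threshold network of any depth that memorizes $X$ has $\Omega(h(X)+\kappa(X))$ neurons.*

| Reference | # Neurons | Assumptions |
|---|---|---|
| Baum (1988) | $O(\lceil n/d\rceil)$ | General position |
| Huang and Huang (1991) | $O(n)$ | None |
| Vershynin (2020) | $\widetilde O(e^{O(1/\delta^2)}+\sqrt n)$ | $\delta$-separated unit vectors |
| Rajput et al. (2021) | $O((1/\delta+\sqrt n)\log^2 n)$ | $\delta$-separation |
| **Theorems 1 and 2** | $\Theta(h(X)+\kappa(X))+O(\operatorname{polylog}d)$ | **None** |

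*Table 1: Neurons sufficient for memorization. The last row is also a lower bound for each individual dataset.*

Theorem 2 follows from classical arguments, and our main contribution is Theorem 1. Its difficulty lies in the first layer. To meet the lower bound, each weight of that layer must store about $\log\kappa$ bits, however degenerate the points are.

Section 2 reviews earlier work, Section 3 gives definitions, and Section 4 states the results. Section 5 outlines the construction, Section 6 proves the lower bound, and Section 7 concludes. The appendix contains the complete proof of Theorem 1.

## 2 Related works

**Memorization with threshold activation.** The earlier bounds in Table 1 are worst-case bounds over classes of datasets. Dirksen, Finke and Genzel (2024) give an instance-specific upper bound for fitting one labeling of separated data, in terms of mutual coverings of the two classes. It can be linear in $n$ for arbitrary labels. For the Boolean cube, Lupanov (1973) proved that the optimal order is $\sqrt{n/\log n}$, and we use this bound as a subroutine.

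**Counting bounds.** Mitchison and Durbin (1989) and Baum and Haussler (1989) showed by counting that a weight stores at most logarithmically many bits. Maass (1994) constructed point sets on which this order is attained. Barkai, Hansel and Kanter (1990) predicted it for parity machines on random inputs. Häberle and Bölcskei (2026) develop function counting for data with low-dimensional structure. Theorem 1 shows that counting on subsets gives the right answer for every dataset, once hyperplane separation has been paid for.

**Memorization with ReLU activation.** Yun, Sra and Jadbabaie (2019) showed that $O(\sqrt n)$ ReLU neurons memorize arbitrary points. For separated points, Vardi, Yehudai and Shamir (2022) and Yang and Yang (2026) study the savings that large depth provides. Our results rule out such savings for threshold networks.

**Techniques.** Large affine subspaces that contain only affinely independent data points go back to Hansen (1965) and Bonnice and Edelstein (1967). We need to count them, which we do with a theorem of Dvir, Saraf and Wigderson (2014). We also use the sampling method of Clarkson and Shor (1989) and the radial isotropic position of Barthe (1998) and Forster (2002). Other borrowed ideas are credited where they appear.

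## 3 Preliminaries

We use the model of Rajput et al. (2021). A threshold network is a composition of layers $u\mapsto\sigma(Wu+b)$ that ends in a single neuron, where $\sigma(t)=\mathbf 1_{t\ge0}$ acts coordinatewise. A dataset is a set $X$ of $n$ distinct points of $\mathbb R^d$.

**Definition 1.** An architecture *memorizes* $X$ if every labeling $y:X\to\{0,1\}$ is computed by some choice of its weights and biases. We write $N(X)$ for the least number of neurons in such an architecture.

We identify $x$ with $(x,1)\in\mathbb R^{d+1}$. Distinct points are then non-parallel vectors, and first-layer neurons are thresholds of linear functionals. The rank $\operatorname{rk}S$ of a nonempty set is one more than its affine dimension.

**Definition 2.** The *separation number* $h(X)$ is the least $h$ such that, for every labeling, some $h$ hyperplanes separate all pairs of points with different labels.

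**Definition 3.** The *concentration number* $\kappa(X)$ is the least integer $k\ge2$ such that
$$|S|\le k\,(k+\operatorname{rk}S)\log k\qquad\text{for all }S\subseteq X.$$

**Notation.** Logarithms are to base 2. The *density* of a set $P$ is $\operatorname{dens}P=\max_{\emptyset\ne S\subseteq P}|S|/\operatorname{rk}S$, with $\operatorname{dens}\emptyset=0$. A dataset is in *general position* if every subset of at most $d+1$ points is affinely independent. It is *$\delta$-separated* if it lies in the unit ball and has pairwise distances at least $\delta$.

## 4 Main results

**Theorem 1.** *There is a universal constant $C$ such that every dataset $X\subset\mathbb R^d$ is memorized by a threshold network with at most $C$ layers and at most*
$$C\left(h(X)+\kappa(X)+\log^C(2d)\right)$$
*neurons.*

**Theorem 2.** *There is a universal constant $c>0$ such that $N(X)\ge c\,(h(X)+\kappa(X))$ for every dataset $X$.*

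Thus $N(X)=\Theta(h(X)+\kappa(X))$ whenever $h(X)+\kappa(X)\ge\log^C(2d)$. On all such datasets, unbounded depth saves only a constant factor over constant depth.

We always have $\kappa(X)=O(\sqrt{n/\log n})$, and we may assume $d<n$ by passing to the affine hull. This identifies the datasets for which Baum's question has a positive answer.

**Corollary 1.** *Every dataset with $n\ge2$ satisfies $N(X)=O(h(X)+\sqrt{n/\log n})$. In particular, $N(X)=O(\sqrt n)$ if and only if $h(X)=O(\sqrt n)$.*

In general position, the condition in Definition 3 reduces to $n\le k(k+d+1)\log k$. Solving for $k$ gives the following.

**Corollary 2.** *Fix $\epsilon>0$. If $X$ is in general position and $n\ge\max(2,d^{1+\epsilon})$, then*
$$N(X)=\Theta_\epsilon\left(h(X)+\min\left\{\sqrt{\frac n{\log n}},\ \frac n{d\log n}\right\}\right).$$

Rajput et al. (2021, Lemma 2) showed that $h(X)=O(\delta^{-1}\log n)$ for $\delta$-separated data. So in the range of Corollary 2, Baum's bound improves by at least a factor of order $\log n$ on every general-position dataset with $1/\delta=n^{o(1)}$.

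The gain can be much larger for degenerate data. Let $X$ consist of the vectors $e_i+e_j$ for the edges $ij$ of a $\Delta$-regular graph on $d$ vertices. After scaling, these points have constant separation, so $h(X)=O(\log d)$. Every set $S$ of edges contains a matching of size at least $|S|/(2\Delta)$, so $\operatorname{dens}X\le2\Delta$. Together with $n=\Delta d/2$, this gives $\kappa(X)=\Theta(\Delta/\log\Delta)$. Hence
$$N(X)=\Theta(\Delta/\log\Delta)\qquad\text{whenever }\Delta\ge\log^{C+1}(2d).$$
The earlier bounds in Table 1 give only $\widetilde O(\sqrt{\Delta d})$.

## 5 Memorization with threshold networks

We outline the proof of Theorem 1 in five steps.

**Step 1: Setting aside a dense subspace.** We remove a subspace that contains $O(\kappa^2\log\kappa)$ points, whose labels fit in the deeper layers. The remaining points have density at most $a\approx\kappa\log\kappa$. They may be far too numerous for the deeper layers, so their labels must be stored in $O(a/\log a)$ first-layer neurons.

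**Step 2: Sampling hyperplanes with high entropy.** A set of $m$ points with density $b$ has many independent subsets of size $q\approx m/b$ that span no further point. We pass a hyperplane through a random such subset. By the Upper Bound Theorem, its sign pattern is unlikely to be close to any prescribed pattern. It carries about $q\log b$ bits.

**Step 3: Cutting the data into small cells.** We cut the data into small cells on which the label is constant. Hashing the binary names of the cells divides the data into about $a/b$ classes of density $b$, where $b$ is a small power of $a$.

**Step 4: Memorizing most points.** Each class receives $O(b/\log b)$ neurons, which assign a binary word to each of its $m$ points. We find $4^m$ settings of these neurons that share few words. A random decoding rule then maps one of the settings to almost the desired labels. The rule is too large to store, so we generate it with a few Gaussian neurons that all the classes share.

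**Step 5: Removing the errors.** Making the set of errors smaller is not enough, because the cost of correcting it depends on its density. We reduce that density by a constant factor in each round. The costs of the rounds then form a geometric series, and all rounds are evaluated in parallel.

## 6 Lower bound

We combine the separation argument of Rajput et al. with the counting argument of Baum and Haussler, applied to every subset.

*Proof of Theorem 2.* Suppose that $N$ neurons memorize $X$. Points with the same first-layer output receive the same label, so $N\ge h(X)$.

Fix $S\subseteq X$, and put $m=|S|$ and $D=N+\operatorname{rk}S$. Given the outputs of the earlier layers, each neuron thresholds a function from a linear space of dimension at most $D$ on $S$. If $m\ge D$, Sauer's lemma allows it at most $(em/D)^D$ output patterns. Hence $2^m\le(em/D)^{DN}$, which gives $m/D=O(N\log 2N)$. This also holds when $m<D$. So Definition 3 is satisfied by some $k=O(N)$. ∎

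## 7 Conclusion

Two geometric quantities determine how many threshold neurons a dataset requires: its separation number and its concentration on subspaces. We do not know whether the additive polylogarithmic term in Theorem 1 can be removed. The proof shows that suitable weights exist, and it remains open to find them efficiently when separating hyperplanes are given.

## A Proof of Theorem 1

We state the helper lemmas as they are needed and prove them in Section A.1.

A *circuit* is a threshold network of universally bounded depth in which only the first layer reads the input, but later neurons may read any earlier neuron. Copying bits makes a circuit layered and increases its size by a constant factor. It suffices to build a circuit of the claimed size for each labeling, because all these circuits fit in one fully connected architecture of comparable size.

Fix a labeling $y$, and write $h=h(X)$ and $\kappa=\kappa(X)$. We may assume that $d<n$ and that $n$ exceeds any given universal constant. Put
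$$a=\max\{2\kappa\log\kappa,\ (\log n)^{10/c_1}\},\qquad b=a^{c_1},\qquad s=\sqrt b,$$
where $c_1>0$ is a small universal constant. Then $a\le n^2$ and $b\ge\log^{10}n$. The exponents hidden in $\operatorname{poly}(b)$ and $\operatorname{polylog}n$ below do not depend on $c_1$. We choose $c_1$ so that all these terms are at most $a^{1/4}$.

We will use $O(h+a/\log a)$ neurons. This proves the theorem, since $n\le\kappa(\kappa+d+1)\log\kappa$ implies $\log n=O(\log\kappa+\log 2d)$.

### Step 1: Setting aside a dense subspace

**Lemma 1.** *Circuits can perform the following tasks.*

*(a) Compute the parity of $r$ bits, with $O(\sqrt r)$ neurons.*

*(b) Map a given set of at most $n$ strings of length $r$ injectively to strings of length $O(\log n)$, with $O(r+\log^2n)$ neurons.*

*(c) Compute, with $\operatorname{poly}(t,r)$ neurons, a map $\psi:\{0,1\}^r\to\mathbb F_2^\ell$ under which any $t$ or fewer distinct strings have linearly independent images. For a uniform seed $\xi\in\mathbb F_2^\ell$, the bits $\langle\xi,\psi(z)\rangle$ are therefore uniform and $t$-wise independent.*

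*(d) Compute any Boolean function on $m\in[2,n]$ given strings of length $O(\log n)$, with $O(\sqrt{m/\log m})+\operatorname{polylog}n$ neurons.*

Choose a subspace $F_0$ maximizing $|X\cap F_0|-a\dim F_0$. Comparing it with $F_0+\operatorname{span}S$ for $S\subseteq X\setminus F_0$ shows that $\operatorname{dens}(X\setminus F_0)\le a$. Comparing it with the zero subspace gives
$$2\kappa\log\kappa\cdot\dim F_0\le|X\cap F_0|\le\kappa(\kappa+\dim F_0)\log\kappa .$$
Hence $\dim F_0\le\kappa$ and $|X\cap F_0|\le2\kappa^2\log\kappa$.

Take $h$ hyperplanes that separate the oppositely labeled pairs. By Lemma 1(b,d), we can compute $y$ on $X\cap F_0$ with $O(h+\kappa)+\operatorname{polylog}n$ neurons. Membership of a data point in a subspace costs $O(1)$ neurons: we test whether a generic functional that vanishes on the subspace is zero.

It remains to treat $X\setminus F_0$. From now on we call this set $X$ and keep the value of $n$. Thus $\operatorname{dens}X\le a$.

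### Step 2: Sampling hyperplanes with high entropy

Call $Q\subseteq S$ *elementary in $S$* if $Q$ is linearly independent and $S\cap\operatorname{span}Q=Q$.

**Lemma 2.** *Let $0<\gamma\le1/100$. Let $S$ consist of $m$ nonzero, pairwise non-parallel real vectors. Suppose that every subset of at least $\gamma m$ of them has rank at least $R$. For every integer $1\le q\le\gamma^2R/104$, there are at least $((1-3\gamma)m)^q/q!$ elementary $q$-subsets of $S$.*

The next lemma also lets a neuron keep its outputs on a subspace where it is already in use.

**Lemma 3.** *Let $0<\eta\le1$ and $\gamma=\eta/100$. Let $V$ be a subspace, $Y\subset V$ a finite set, and $w^0$ a functional with no zero on $Y$. Let $S\subseteq X\setminus V$ have $m$ points, and suppose that every subset of at least $\gamma m$ of them has rank at least $R+\dim V$. Let $1\le q\le\gamma^2R/104$ be an integer.*

*There are a random $q$-subset $Q\subseteq S$ and a functional $w$ determined by $Q$ such that $w$ has the signs of $w^0$ on $Y$ and has no zero on $S$. Moreover, the following hold for every $U\subseteq S$ with $|U|\ge\eta m$, every $u:U\to\{0,1\}$, and every $\rho\in[q/m,1]$.*

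*(i) $\Pr(|Q\cap U|<\eta q/2)\le e^{-\eta q/16}$.*

*(ii) The probability that $|Q\cap U|\ge\eta q/2$ and that $\sigma\circ w$ differs from $u$ on at most $\rho m$ points of $U$ is at most $64^q\rho^{\eta q/4}$.*

### Step 3: Cutting the data into small cells

**Lemma 4.** *If $P\subseteq X$ has density at most $p$, there is a linear map $T$, injective on $\operatorname{span}P$, such that the unit vectors $v_x=Tx/\|Tx\|$ satisfy $\sum_{x\in P}v_xv_x^\top\preceq2pI$.*

**Lemma 5.** *Some $O((a/s)\log n+\log^2n)$ hyperplanes cut $X$ into parts of at most $s$ points.*

Add these hyperplanes to the $h$ from Step 1, and call the resulting parts of $X$ *cells*. Each cell has at most $s$ points, and $y$ is constant on it. By Lemma 1(b), we compute an $O(\log n)$-bit name of the cell containing the input. This costs $O(h+a/\log a)$ neurons in total. All later circuits read this name at no further cost.

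**Lemma 6.** *Let $P,p,v_x$ be as in Lemma 4, with $p\le a$. Let $A$ be a power of two with $p/A\ge b/16$. Assign to the cells uniform, $\lceil4\log n\rceil$-wise independent values $\alpha\in[A]$. With probability at least $2/3$, every class $P_j=\{x\in P:\alpha(x)=j\}$ satisfies*
$$\sum_{x\in P_j}v_xv_x^\top\preceq\frac{8p}AI\qquad\text{and}\qquad\operatorname{dens}P_j\le\frac{8p}A.$$

By Lemma 1(c), the indicators of these classes can be computed with $O(A)+\operatorname{polylog}n$ neurons.

### Step 4: Memorizing most points

A tuple of functionals $\theta=(w_1,\dots,w_G)$ assigns to a point $x$ the *word* $\theta(x)=(\sigma(w_j(x)))_{j\le G}$. Write $\theta(S)$ for the set of words assigned to the points of $S$.

**Lemma 7.** *For each constant $\eta\in(0,1]$ there is a constant $C_\eta\ge1$ such that the following holds with $G=\lceil C_\eta b/\log b\rceil$. Let $V$ be a subspace, and let $w_1^0,\dots,w_G^0$ be functionals with no zeros on a finite set $Y\subset V$. Let $S\subseteq X\setminus V$ have density at most $b$ and size $m\ge C_\eta b(1+\dim V)$. Then there is a family $\Theta$ of $4^m$ tuples with two properties.*

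*(i) In every tuple, each $w_j$ has the signs of $w_j^0$ on $Y$ and has no zero on $S$.*

*(ii) For distinct $\theta,\theta'\in\Theta$, fewer than $\eta m$ points $x\in S$ satisfy $\theta'(x)\in\theta(S)$.*

**Lemma 8.** *There is a map $\psi:\{0,1\}^G\to\mathbb F_2^\ell$, computed with $\operatorname{poly}(b)$ neurons, with the following property. Let $S$ and $\Theta$ be as in Lemma 7. Partition $S$ into parts $K$ of at most $s$ points, and let $u$ be a labeling that is constant on each part. Give the parts independent uniform seeds $\xi_K\in\mathbb F_2^\ell$. With probability at least $1-\eta$, some $\theta\in\Theta$ satisfies*
$$\langle\xi_{K(x)},\psi(\theta(x))\rangle=u(x)$$
*for all but at most $\eta m$ points $x\in S$, where $K(x)$ is the part containing $x$.*

These two lemmas yield an approximate memorizer whose errors are controlled along any prescribed chain of subspaces.

**Lemma 9.** *Fix a constant $\epsilon\in(0,1)$. Let $P\subseteq X$ have density at most $p$, where $a^{1/3}\le p\le a$. Let $u$ be a labeling of $P$ that is constant on cells, and let $\mathcal F$ be a chain of subspaces. There is a circuit with $O(p/\log a)$ neurons that, for every $F\in\mathcal F$, disagrees with $u$ on at most $\epsilon p\dim F$ points of $P\cap F$.*

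### Step 5: Removing the errors

We first distinguish two sets at a cost that depends on only one of their densities.

**Lemma 10.** *Suppose that no cell meets both $P$ and $P'$, and that $\operatorname{dens}P\le p$ with $1\le p\le a$.*

*(a) Fix a constant $\epsilon\in(0,1)$ and a chain $\mathcal F$. If $p\ge a^{1/3}$, there is a random circuit $f$ with $O(p/\log a)$ neurons such that $\Pr(f(x)=1)\le\epsilon$ for each $x\in P'$. For every $F\in\mathcal F$, it always vanishes on at most $\epsilon p\dim F$ points of $P\cap F$.*

*(b) Some circuit with $p\cdot\operatorname{polylog}n$ neurons equals $1$ on $P$ and $0$ on $P'$.*

**Lemma 11.** *Suppose that no cell meets both $P$ and $P'$, and that their densities are at most $p$ and $p'$, where $\sqrt a\le p\le p'\le a$. There is a circuit $f$ with $O(p/\log a)$ neurons such that*
$$\operatorname{dens}\{x\in P:f(x)=0\}\le\frac p{256},\qquad\operatorname{dens}\{x\in P':f(x)=1\}\le\frac{p'}{256}.$$

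We now build a decision tree, in the spirit of the filter cascades of Chazelle et al. (2004). Each node carries density bounds $(p,p')$ for the positive and negative points that reach it. The root has bounds $(a,a)$.

If $\min(p,p')<\sqrt a$, the node is a leaf, and Lemma 10(b) classifies its points exactly. Otherwise we branch on the circuit of Lemma 11, and the children have bounds $(p/256,p')$ and $(p,p'/256)$. In both cases the set with the smaller bound plays the role of $P$.

At depth $j$ we have $pp'=a^2/256^j$, so $\min(p,p')\le a/16^j$. The internal nodes therefore cost
$$\sum_{j\ge0}2^j\cdot O\left(\frac{a}{16^j\log a}\right)=O\left(\frac a{\log a}\right)$$
neurons. They have depth at most $(\log a)/8$, so there are at most $2a^{1/8}$ leaves. The leaves cost $a^{5/8}\operatorname{polylog}n=O(a/\log a)$ neurons together.

We evaluate the circuits of all nodes in parallel. One AND neuron per leaf and a final OR neuron then compute $y$. The depth is bounded, and Theorem 1 follows. ∎

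## A.1 Proof of helper lemmas for Theorem 1

### A.1.1 Proof of Lemma 1

These constructions are essentially known. Part (a) appears in Siu et al. (1991), part (b) is the parity compression of Rajput et al., and part (d) combines hashing with Lupanov's bound.

**(a)** Let $u$ be the sum of the bits, and let $k=2\lceil\sqrt r\rceil$. Compare $u$ with the positive multiples of $k$ up to $r$. Then $u\bmod k$ is a linear function of the available bits. Compare it with $1,\dots,k-1$, and take the alternating sum of the results.

**(b)** With positive probability, $\lceil2\log n\rceil$ random parities distinguish all pairs. They cost $O(\sqrt r\log n)=O(r+\log^2n)$ neurons.

**(c)** Assume $t\ge2$. A random linear map to $\lceil2\log t\rceil$ bits is injective on a given set of at most $t$ strings with probability at least $1/2$. There are at most $2^{tr}$ nonempty sets of this kind. So some list of $tr+1$ maps contains an injective map for each of them. Let $\psi$ concatenate the one-hot encodings of the values of these maps.

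**(d)** First consider a total function with $M$ possible inputs, where $M$ is a large power of two. After padding, split the input into $(i,j,k)\in[R]\times[R]\times[L]$. Here $R$ and $L$ are powers of two with $L=\Theta(\log M)$, $2^L\le M^{1/4}$ and $R=O(\sqrt{M/L})$. Each pair $(i,j)$ specifies a pattern of $L$ output bits.

Compute the one-hot encoding of $i$. Every real function of $i$ is linear in this encoding. For each $i$, sort the $R$ patterns, and let $j_i(r)$ be the index in position $r$. With $O(R)$ neurons, test whether $j=j_i(r)$ for each $r$. The position of $j$ is a linear function of these tests.

Equal patterns occupy intervals of positions, whose endpoints are functions of $i$. Comparing the position with these endpoints identifies the pattern, using $O(2^L)$ neurons. Another $O(L2^L)$ neurons read off its $k$-th bit. The total is $O(\sqrt{M/\log M})$.

For $m$ arbitrary strings, choose a linear hash to $\lceil\log m\rceil+1$ bits under which at least half of them have no collision. Store two total functions of the hash value: a flag saying whether exactly one string has this value, and the label of that string. Repeat on the strings that collide. Evaluate the $O(\log m)$ levels in parallel, and answer with the first level whose flag is set. The table sizes decrease geometrically. ∎

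### A.1.2 Proof of Lemma 2

In a finite set $Z$ of directions, call a pair *special* if its span contains a third direction of $Z$. Dvir, Saraf and Wigderson (2014, Theorem 1.9 in the arXiv version) prove the following. If each point of a finite set has at least a $\delta$ fraction of the other points on lines through it that contain three or more points, then the set has affine dimension at most $12/\delta$. Intersecting the directions with a generic affine hyperplane gives:
$$\text{if every direction of }Z\text{ is in at least }D\ge1\text{ special pairs, then }\operatorname{rk}Z\le13|Z|/D.\tag{1}$$

Put $D=26m/R$, which is at least $26$. We grow an elementary set $Q$ one point at a time. Call $x\in S\setminus Q$ *free* if it is parallel modulo $\operatorname{span}Q$ to no other point of $S\setminus Q$. Adding a free point keeps $Q$ elementary.

We maintain the invariant that at most $4D|Q|/\gamma$ points of $S$ are not free. It holds for $Q=\emptyset$. While $|Q|\le q$, this bound is at most $\gamma m$.

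Suppose that $|Q|<q$, and let $Z$ be the set of directions of $S\setminus Q$ modulo $\operatorname{span}Q$. Repeatedly delete a direction that lies in fewer than $D$ special pairs of the current set. By (1), the remaining set $Z_0$ has rank at most $R/2$. The points of $S$ with direction in $Z_0$ have rank at most $R/2+q<R$, so there are fewer than $\gamma m$ of them.

A deletion destroys at most $3D/2$ special pairs: those containing the deleted direction, and one more for each three-point line through it. Every special pair of $Z$ that meets $Z\setminus Z_0$ is eventually destroyed. So the numbers of special pairs of $Z$ through the directions of $Z\setminus Z_0$ sum to at most $3Dm$. At most $\gamma m$ of these directions lie in more than $3D/\gamma$ special pairs.

Thus at least $(1-3\gamma)m$ free points $x$ have a direction in at most $3D/\gamma$ special pairs of $Z$. Add any such $x$ to $Q$. Another free point stops being free only if its direction forms a special pair with that of $x$. The number of non-free points therefore grows by at most $1+3D/\gamma\le4D/\gamma$, which preserves the invariant.

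We obtain at least $((1-3\gamma)m)^q$ ordered elementary sets, and we divide by $q!$. ∎

### A.1.3 Proof of Lemma 3

**The distribution.** If $V\ne0$, perturb $w^0|_V$ to a nonzero functional $w^1$ on $V$ with the same signs on $Y$. For $x,x'\in S$, the space $\operatorname{span}(x,x')\cap V$ has dimension at most one, and we choose $w^1$ to vanish on none of these lines. Put $V'=\ker w^1$. If $V=0$, put $V'=0$.

Modulo $V'$, the points of $S$ are nonzero and pairwise non-parallel, and ranks drop by at most $\dim V$. So Lemma 2 applies in this quotient. Let $Q$ be uniform among the elementary $q$-subsets there.

Fix a generic $(q+1)$-dimensional space $W$ of functionals on the quotient. Every independent set of at most $q+1$ points of $S$ imposes independent conditions on $W$. Hence, up to scaling, there is a unique nonzero $w_Q\in W$ that vanishes on $Q$. It vanishes nowhere else on $S$, because $Q$ is elementary.

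Perturb $w_Q$ to a functional $w$ on the quotient that has the same signs on $S\setminus Q$ and no zero on $S$. If $V\neq0$, also arrange that $w|_V$ is a nonzero multiple of $w^1$. Negating both $w$ and $w_Q$ if necessary makes this multiple positive. Then $w$ has the required signs on $Y$.

**Part (i).** Order $Q$ at random. Relative to $q$ independent uniform points of $S$, its law has density at most $(1-3\gamma)^{-q}\le e^{\eta q/25}$. For independent points, the Chernoff bound gives probability at most $e^{-\eta q/8}$. The product is at most $e^{-\eta q/16}$.

**Part (ii).** We use the Clarkson–Shor method. The Upper Bound Theorem (McMullen, 1970) implies that a $j$-dimensional polytope with at most $M$ facets has at most $2\binom M{\lfloor j/2\rfloor}$ vertices.

Fix an integer $j\ge\eta q/2$ and a set $Q_0\subseteq S\setminus U$ of size $q-j$, and put $i=\lfloor j/2\rfloor$. Call a $j$-subset $J\subseteq U$ *close* if $Q=Q_0\cup J$ is elementary and the corresponding $\sigma\circ w$ differs from $u$ on at most $\rho m$ points of $U$. If a close set exists, the space $W_0$ of functionals in $W$ that vanish on $Q_0$ has dimension $j+1$.

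Sample each point of $U$ independently with probability $\lambda=q/(2\rho m)\le1/2$. For the sample $U'$, consider the cone
$$\Lambda=\{w'\in W_0:(2u(x)-1)w'(x)\ge0\text{ for all }x\in U'\}.$$
Say that a close set $J$ *survives* if $J\subseteq U'$ and $w_Q\in\Lambda$. This has probability at least $\lambda^j(1-\lambda)^{\rho m}\ge\lambda^j2^{-q}$.

Suppose that $J$ survives and $|U'|>j$. The constraints from $J$ are independent and tight at $w_Q$, and all the other constraints are strict there. So $\Lambda$ is pointed and full-dimensional, and $w_Q$ spans one of its extreme rays. Different sets $J$ give different rays. Applying the Upper Bound Theorem to a cross-section shows that at most $2\binom{|U'|}i$ sets survive. This bound also holds when $|U'|\le j$.

Taking expectations, there are at most $2^{q+1}\binom mi\lambda^{i-j}$ close sets. There are at most $\binom m{q-j}$ choices of $Q_0$, and at least $(m/2)^q/q!$ elementary sets. So this value of $j$ contributes probability at most
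$$2^{2q+1}\frac{q!}{(q-j)!\,i!\,q^{j-i}}(2\rho)^{j-i}\le2^{2q+1}\binom{q-j+i}i(2\rho)^{j-i}\le2^{4q+1}\rho^{j/2}.$$
Summing over the at most $q$ values of $j$ proves (ii). ∎

### A.1.4 Proof of Lemma 4

This is the standard argument for radial isotropic position. Work in $\operatorname{span}P$.

By Edmonds (1970), a nonnegative vector whose sum over each subset is at most the rank of that subset is a convex combination of indicators of independent sets. So there is a convex combination $c$ of indicators of bases with $c_x\ge1/p$ for all $x$. By the Cauchy–Binet formula, the smooth function
$$t\mapsto\ln\det\Big(\sum_{x\in P}e^{t_x}xx^\top\Big)-\langle c,t\rangle$$
is bounded below. It therefore has points with arbitrarily small gradient.

With $T=(\sum_xe^{t_x}xx^\top)^{-1/2}$, its partial derivatives are $e^{t_x}\|Tx\|^2-c_x$. Choose $t$ so that $e^{t_x}\|Tx\|^2\ge1/(2p)$ for all $x$. The identity $\sum_xe^{t_x}\|Tx\|^2v_xv_x^\top=I$ gives the result. ∎

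### A.1.5 Proof of Lemma 5

Take the vectors $v_x$ of Lemma 4 for $X$, with $p=a$. We work in phases $M=2^rs$, where $r$ decreases from $\lceil\log n\rceil$ to $0$. A phase starts with all parts of size at most $2M$. It ends when no part is *big*, meaning larger than $M$.

Put $\mu=\min(1,M/a)$. We claim that one hyperplane separates an $\Omega(\mu)$ fraction of the pairs lying in a common big part. A phase then takes $O(\mu^{-1}\log n)$ hyperplanes, and summing over the phases proves the lemma.

Suppose that there are $\nu$ big parts. Choose $j=\lceil\mu\nu\rceil$ of them uniformly at random, and let $S$ be their union. Two given parts are both chosen with probability at most $2j\mu/\nu$. Since $\sum_{x'}\langle v_x,v_{x'}\rangle^2\le2a$ for each $x$,
$$\mathbb E\sum_{x,x'\in S}\langle v_x,v_{x'}\rangle^2\le4jM^2+\frac{2j\mu}\nu\cdot2M\nu\cdot2a\le12jM^2.$$
Fix a choice of $S$ that meets this bound. Applying Cauchy–Schwarz to the eigenvalues of the Gram matrix shows that every $Z\subseteq S$ has rank at least $|Z|^2/(12jM^2)$. So subsets with at least $|S|/100$ points have rank $\Omega(j)$.

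If $j$ exceeds a large constant, apply Lemma 3 with $\eta=1$, $V=0$, $U=S$ and $q=\Theta(j)$. There are $2^j$ labelings of $S$ that are constant on parts. For a small constant $\rho$ we have $2^j64^q\rho^{q/4}<1$, and $\rho\ge q/|S|$ because $M$ is large. So some halfspace differs from each of these labelings on more than $\rho|S|$ points. Its minority sides within the parts then contain more than $\rho|S|$ points in total. It therefore separates at least $\rho|S|M/2=\Omega(jM^2)$ pairs within big parts.

If $j$ is bounded, bisecting one big part separates $\Omega(jM^2)$ pairs. The big parts contain at most $2\nu M^2$ pairs, so the claim follows. ∎

### A.1.6 Proof of Lemma 6

Fix $j$. Put $H=s^{-1}\sum_{x\in P_j}v_xv_x^\top$, $L=4p/(As)$ and $t=\lceil4\log n\rceil$. Then $L\ge t$ and $\mathbb EH\preceq(L/2)I$. Each cell contributes to $H$ a positive semidefinite matrix of norm at most one.

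For a sum of independent matrices of this kind, Tropp (2012, Lemmas 3.4 and 5.8) gives
$$\mathbb E\operatorname{tr}e^H\le\operatorname{tr}e^{(e-1)\mathbb EH}\le ne^L.$$
Since $L\ge t$, we have $\lambda^t\le L^t(1+e^{\lambda-L})$ for all $\lambda\ge0$. Hence $\mathbb E\operatorname{tr}H^t\le2nL^t$ under full independence. This moment is unchanged under $t$-wise independence.

By Markov's inequality, $\Pr(\|H\|>2L)\le2n^{-3}$. A union bound over the $A\le n^2$ classes proves the matrix inequality. For $Z\subseteq P_j$, taking the trace of $\sum_{x\in Z}v_xv_x^\top$ gives $|Z|\le(8p/A)\operatorname{rk}Z$. ∎

### A.1.7 Proof of Lemma 7

Let $\gamma=\eta/100$, $R=\gamma m/(2b)$ and $q=\lfloor\gamma^2R/104\rfloor$. For large $C_\eta$, we have $\dim V\le R$ and $q\ge64/\eta$, and
$$\frac{\gamma^3m}{416\,b}\le q\le\frac mb.$$
Subsets of $S$ with at least $\gamma m$ points have rank at least $2R$, so Lemma 3 applies to each $w_j^0$. Draw the pairs $(Q_j,w_j)$ independently for $j\le G$. Every tuple in the support has property (i).

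For (ii), we describe the possible overlap sets by short fingerprints, as in the method of Kleitman and Winston (1982).

**Typical tuples.** Put $t=\lceil\sqrt b\rceil$. For a sequence $J\in[G]^t$ and tuples $\theta,\theta'$ in the support, let
$$U(J,\theta,\theta')=\{x\in S:\theta'(x)\text{ agrees on the coordinates }J\text{ with some word in }\theta(S)\}.$$
This set depends only on $J$ and on the functionals indexed by $J$. So there are at most $G^t(em/q)^{2tq}=e^{O(tq\log b)}$ such sets. Let $\mathcal U$ consist of those with at least $\eta m$ points.

Call a tuple *typical* if, for every $U\in\mathcal U$, at least $G/2$ indices satisfy $|Q_j\cap U|\ge\eta q/2$. By Lemma 3(i), this fails for a given $U$ with probability at most $2^Ge^{-\eta qG/32}\le e^{-\eta qG/64}$. Since $t\log b=o(G)$, a random tuple is typical with probability at least $1/2$.

**Large overlaps are unlikely.** Fix $\theta$ in the support. Suppose that $\theta'$ is typical and that $\theta'(x)\in\theta(S)$ for at least $\eta m$ points $x\in S$. Put $\rho=b^{-1/4}$.

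Two words at Hamming distance at least $\rho G/8$ agree on a uniformly random $J$ with probability at most $e^{-\rho t/8}<n^{-2}$. So there is a $J$ such that, for all $x,x'\in S$, agreement of $\theta'(x)$ and $\theta(x')$ on $J$ implies that their distance is less than $\rho G/8$.

The set $U=U(J,\theta,\theta')$ belongs to $\mathcal U$. For $x\in U$, let $\pi(x)$ be the first point of $S$, in a fixed order, whose $\theta$-word agrees with $\theta'(x)$ on $J$. Let $u_j(x)$ be the $j$-th bit of $\theta(\pi(x))$. Summed over $j$, the functions $\sigma\circ w'_j$ and $u_j$ have at most $\rho Gm/8$ disagreements on $U$. So at most $G/8$ indices have more than $\rho m$ disagreements.

By typicality, at least $G/2-G/8-t\ge G/4$ indices outside $J$ therefore satisfy the event of Lemma 3(ii), for $U$ and $u_j$.

Now let $\theta'$ be random. Fix $J$ and condition on the coordinates of $\theta'$ in $J$. This determines $U$ and every $u_j$, while the other coordinates remain independent. Take a union bound over $J$ and over the set of indices just found. The probability that $\theta'$ is typical and has overlap at least $\eta m$ with $\theta$ is at most
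$$G^t2^G\big(64\,b^{-\eta/16}\big)^{qG/4}\le b^{-\eta qG/100}\le2^{-6m}.$$
The first inequality holds for large $b$. The second holds for large $C_\eta$, because $qG\log b\ge C_\eta\gamma^3m/416$.

Finally, draw $4^m$ tuples independently, each conditioned on being typical. Some ordered pair violates (ii) with probability at most $16^m\cdot2\cdot2^{-6m}<1$. If no pair does, the tuples are also distinct. ∎

### A.1.8 Proof of Lemma 8

First give each part $K$ an independent, uniformly random function $\omega_K:\{0,1\}^G\to\{0,1\}$. Say that $\theta$ *errs* at $x$ if $\omega_{K(x)}(\theta(x))\ne u(x)$. Let $\mathcal B$ be the event that every $\theta\in\Theta$ errs at more than $\eta m$ points. We bound its probability by a planting argument, similar to that of Alweiss et al. (2021).

For $\omega\in\mathcal B$ and $\theta\in\Theta$, obtain $\omega^\theta$ by setting $\omega_{K(x)}(\theta(x))$ to $u(x)$ for every $x\in S$. These assignments are consistent because $u$ is constant on parts.

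Under $\omega^\theta$, the tuple $\theta$ is the only member of $\Theta$ with no errors. Indeed, another such tuple $\theta'$ could err under $\omega$ only where $\theta'(x)\in\theta(S)$. By Lemma 7(ii), this contradicts $\omega\in\mathcal B$.

So the images of $\mathcal B$ under the $4^m$ maps $\omega\mapsto\omega^\theta$ are disjoint. Each map is at most $2^m$-to-one. Hence $4^m2^{-m}\Pr(\mathcal B)\le1$, that is, $\Pr(\mathcal B)\le2^{-m}$.

Next we replace the random functions by short seeds. Bazzi (2009) proved that replacing independent uniform bits by $O(\log^2(M/\epsilon))$-wise independent uniform bits changes the acceptance probability of an $M$-term DNF by at most $\epsilon$.

If all functions except $\omega_K$ are fixed, the complement of $\mathcal B$ is a DNF in the $2^G$ values of $\omega_K$. Each $\theta$ reads at most $s$ of these values, so at most $(2^{G+1}+1)^s$ terms are needed. Take $\psi$ from Lemma 1(c) with independence $O((Gs+\log n)^2)=\operatorname{poly}(b)$. Replacing $\omega_K$ by $\langle\xi_K,\psi(\cdot)\rangle$ then changes $\Pr(\mathcal B)$ by at most $n^{-2}$.

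After replacing the functions one at a time, we have $\Pr(\mathcal B)\le2^{-m}+1/n\le\eta$. ∎

### A.1.9 Proof of Lemma 9

Put $\eta=\epsilon/192$, and take $C_\eta,G,\psi,\ell$ from Lemmas 7 and 8.

**Classes and levels.** Choose a power of two $A$ with $8p/b\le A<16p/b$. Lemmas 4 and 6 give vectors $v_x$ and classes $P_1,\dots,P_A$ with
$$\sum_{x\in P_j}v_xv_x^\top\preceq bI,\qquad\operatorname{dens}P_j\le b.\tag{2}$$

Extend $\mathcal F$ to a complete flag. For $0\le i\le\lceil\log(d+1)\rceil$, let $V_i$ be its member of dimension $\min(2^i,d+1)$. The *level* of $x$ is the least $i$ with $x\in V_i$.

Fix a constant integer $M\ge1$ with $\eta2^M\ge2C_\eta$. There are $O(p)$ points of $P$ with level at most $M$, and we label them exactly by Lemma 1(d).

For $i>M$, let $S_{ij}$ be the set of points of $P_j$ with level $i$. Then $|S_{ij}|\le b2^i$. Call $S_{ij}$ *large* if $|S_{ij}|\ge\eta b2^i$. We allow arbitrary outputs on the other sets.

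**Subcells.** For a standard Gaussian vector $g$, the neuron $\sigma(\langle g,Tx\rangle)=\sigma(\langle g,v_x\rangle)$ separates $x$ from $x'$ with probability $\angle(v_x,v_{x'})/\pi$. So $O(\ell\log n)$ suitable neurons divide the cells of $P$ into *subcells* within which all these angles are at most $\eta/\ell$. Fix these neurons, and name the subcells by Lemma 1(b).

**The circuit.** For each class and each residue modulo $M$, allocate a *bank* of $G$ first-layer neurons.

Let $B$ be the least power of two with $B\ge b\ell^2/\eta^2$. Each level $i$ has a hash $\beta_i$ from subcells to $[B]$, and vectors $g_{i,k,r}$ for $k\in[B]$ and $r\in[\ell]$. These are shared by all classes. A point $x$ of level $i$ gets the seed
$$\xi(x)=\big(\sigma(\langle g_{i,\beta_i(x),r},v_x\rangle)\big)_{r\le\ell}.$$
On $x\in S_{ij}$, the circuit selects the word $\theta(x)$ of bank $(j,\,i\bmod M)$ and outputs $\langle\xi(x),\psi(\theta(x))\rangle$.

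The banks and their selection use $O(MAG)=O(p/\log a)$ neurons. Everything else uses $O(\sqrt p)+\operatorname{poly}(b)=O(p/\log a)$ neurons. The depth is bounded.

**Choosing the weights.** Process the levels in increasing order. For each large $S_{ij}$, apply Lemma 7 with $V=V_{i-M}$. Let $Y$ be the union of the large sets previously handled by the same bank, and let $w_1^0,\dots,w_G^0$ be the bank's current functionals, which are initially arbitrary. Then $Y\subset V$, and the size hypothesis holds because
$$|S_{ij}|\ge\eta b2^i\ge C_\eta b(1+2^{i-M}).$$
We obtain a family $\Theta_{ij}$. Each of its members preserves the words of the bank on $Y$.

Now draw $\beta_i$ uniform and pairwise independent, using Lemma 1(c), and draw the $g_{i,k,r}$ as independent standard Gaussians. We show that the seeds within one large set $S=S_{ij}$ are close to independent.

Partition $S$ by subcells, and choose a representative $x_K$ of each part $K$. Given $\beta_i$, the vectors $(\langle g_{i,\beta_i(K),r},v_{x_K}\rangle)_K$ for $r\le\ell$ are independent Gaussian vectors with covariance
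$$\Gamma_{KK'}=\langle v_{x_K},v_{x_{K'}}\rangle\,\mathbf 1_{\beta_i(K)=\beta_i(K')}.$$
On an extended probability space, write them as $\Gamma^{1/2}\zeta_r$, where the $\zeta_r$ are independent standard Gaussian vectors. The *ideal seeds* $\xi_K=(\sigma(\zeta_{r,K}))_{r\le\ell}$ are independent and uniform.

The vector $\Gamma^{1/2}e_K$ has norm one. Given $\beta_i$, a fixed bit of $\xi(x_K)$ therefore differs from the same bit of $\xi_K$ with probability
$$\frac{\angle(\Gamma^{1/2}e_K,e_K)}\pi\le\frac12\|(\Gamma^{1/2}-I)e_K\|\le\frac12\|(\Gamma-I)e_K\|.$$
The last step uses $|\sqrt\lambda-1|\le|\lambda-1|$ for $\lambda\ge0$. By (2) and pairwise independence, $\mathbb E\|(\Gamma-I)e_K\|^2\le b/B$. Hence
$$\Pr(\xi(x_K)\ne\xi_K)\le\frac\ell2\sqrt{b/B}\le\frac\eta2.$$
For $x\in K$, the bound on angles gives $\Pr(\xi(x)\ne\xi(x_K))\le\eta/2$. So each point receives its ideal seed with probability at least $1-\eta$.

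By Lemma 8, the expected least number of errors over $\theta\in\Theta_{ij}$ is at most $2\eta|S|$ with the ideal seeds. With the actual seeds, it is at most $3\eta|S|$.

Sum these expectations over $j$, which needs no independence between classes. We can then fix the hash, the Gaussian vectors and one tuple from each $\Theta_{ij}$ so that level $i$ has at most
$$3\eta Ab2^i\le48\eta p2^i$$
errors. This count includes all points of the sets that are not large. Install these tuples in their banks and go to the next level.

**Counting errors.** For a nonzero $F\in\mathcal F$, let $i$ be least with $F\subseteq V_i$. Then $2^i\le2\dim F$. Summing over the levels up to $i$, there are at most $96\eta p2^i\le\epsilon p\dim F$ errors in $F$. ∎

### A.1.10 Proof of Lemma 10

**A random fingerprint.** We use a construction of Naor and Naor (1993). For $1\le j\le\lceil\log n\rceil+2$, take a uniform, pairwise independent hash $H_j$ from cells to $j$-bit strings, and a uniform bit $r_j$. All these choices are independent. Put
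$$\phi(K)=\bigoplus_jr_j\mathbf 1_{H_j(K)=0}.$$
This function costs $\operatorname{polylog}n$ neurons.

Let $\mathcal T$ be a nonempty set of cells, and choose $j$ with $\mu=|\mathcal T|2^{-j}\in(1/4,1/2]$. With probability at least $\mu-\mu^2\ge3/16$, exactly one cell of $\mathcal T$ has $H_j(K)=0$. In that case $r_j$ makes the parity of $\phi$ over $\mathcal T$ uniform. Thus
$$\mathbb E(-1)^{\sum_{K\in\mathcal T}\phi(K)}\le13/16.\tag{3}$$

**A membership test.** Suppose that, for each labeling $u$ of the cells meeting $P$, we have fixed a circuit $f_u$ intended to compute $u$ on $P$. Draw $u$ uniformly and independently of $\phi$. Accept a point $x$ of cell $K$ if
$$f_u(x)\oplus f_{u\oplus\phi}(x)=\phi(K).$$
A point of $P$ is accepted whenever both circuits are correct on it.

For $x\in P'$, we use a Fourier computation familiar from long-code tests (Håstad, 2001). Let $\Phi(u)=(-1)^{f_u(x)}$. Its Fourier coefficients are indexed by sets $\mathcal T$ of cells meeting $P$, and none of these sets contains $K$. By Parseval's identity and (3),
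$$\mathbb E\big[\Phi(u)\Phi(u\oplus\phi)(-1)^{\phi(K)}\big]=\sum_{\mathcal T}\widehat\Phi(\mathcal T)^2\,\mathbb E(-1)^{\sum_{K'\in\mathcal T\cup\{K\}}\phi(K')}\le\frac{13}{16}.$$
So $x$ is accepted with probability at most $29/32$.

**(a)** Choose a constant $k$ with $(29/32)^k\le\epsilon$. Take the circuits $f_u$ from Lemma 9 with error parameter $\epsilon/(2k)$. Let $f$ be the AND of $k$ independent tests.

**(b)** We first compute any labeling of $P$ exactly with $O(p\log n)$ neurons, using slabs as Baum does. Apply Lemma 2 to a nonempty $Z\subseteq P$, with $\gamma=1/100$ and $R=\gamma|Z|/p$. It gives an elementary subset of size $\Omega(|Z|/p)$, where we take a single point if $|Z|/p$ is bounded.

At least half of this subset has the same label, and that part is also elementary in $Z$. A generic functional that vanishes on it vanishes nowhere else on $Z$. So $O(1)$ neurons recognize it within $Z$. Removing such sets repeatedly exhausts $P$ in $O(p\log n)$ steps. The resulting decision list is a circuit with $O(p\log n)$ neurons.

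Use these exact circuits as the $f_u$, and take the AND of $O(\log n)$ independent tests. It accepts all of $P$. With positive probability, it rejects all of $P'$. ∎

### A.1.11 Proof of Lemma 11

Put $\epsilon=2^{-15}$, and choose a power of two $A$ with $\log n\le\epsilon A<2\log n$. By Lemma 6, a single hash divides $P$ and $P'$ into classes $P_j$ and $P'_j$, for $j\in[A]$, with densities at most $p_1=\lceil8p/A\rceil$ and $p_1'=\lceil8p'/A\rceil$. Note that $a^{1/3}\le p_1\le a$.

For $j=1,\dots,A$ in turn, we apply Lemma 10(a) to $P_j$ and $P'_j$. Each application uses fresh randomness and a chain that depends on the earlier errors. The circuit $f$ applies the $j$-th resulting circuit to the points of class $j$. Its size is $O(Ap_1/\log a)+\operatorname{polylog}n=O(p/\log a)$.

**The potential.** For $Z\subseteq P$ and an integer $i\ge0$, define
$$e_i(Z)=\max_F\big(|Z\cap F|-2ip_1\dim F\big),$$
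where $F$ ranges over all subspaces. This is a nonnegative integer, and $e_i(Z)=0$ implies $\operatorname{dens}Z\le2ip_1$.

The function being maximized is supermodular on the lattice of subspaces. Suppose that $g$ is supermodular, that $F$ maximizes $g$, and that $g-g'$ is nondecreasing. Then for every $F'$,
$$g'(F'\cap F)-g'(F')\ge g(F'\cap F)-g(F')\ge g(F)-g(F+F')\ge0.\tag{4}$$
So $g'$ has a maximizer inside $F$.

**One class.** Let $Z$ be the set of errors in $P_1\cup\dots\cup P_{j-1}$. By (4), there is a chain $F_1\supseteq F_2\supseteq\cdots$ in which $F_i$ attains $e_i(Z\cup P_j)$. Since $|P_j\cap F_i|\le p_1\dim F_i$,
$$0\le e_i(Z\cup P_j)\le|Z\cap F_i|-(2i-1)p_1\dim F_i\le e_{i-1}(Z)-p_1\dim F_i.\tag{5}$$

Use this chain in Lemma 10(a), and let $Z_j\subseteq P_j$ be the new errors. By (4) again, $e_i(Z\cup Z_j)$ is attained inside $F_i$. It is therefore at most $e_i(Z)+|Z_j\cap F_i|$. Conditionally on the past, $\mathbb E|Z_j\cap F_i|\le\epsilon p_1\dim F_i$. Together with (5), this gives
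$$\mathbb E\big[e_i(Z\cup Z_j)\mid\text{past}\big]\le e_i(Z)+\epsilon\,e_{i-1}(Z)\qquad(i\ge1).\tag{6}$$

The same inequality holds for the errors in $P'$, with $p_1'$ in place of $p_1$. Indeed, the corresponding chain is determined by the past, and each point of $P'_j$ is an error with conditional probability at most $\epsilon$.

**All classes.** We always have $e_0\le n$, and initially $e_i=0$ for $i\ge1$. By (6) and induction, $\mathbb Ee_i\le n\binom ji\epsilon^i$ after $j$ classes. For $j=A$ and $i=\lceil6\epsilon A\rceil$,
$$\mathbb Ee_i\le n\left(\frac{e\epsilon A}i\right)^i\le n2^{-i}\le n^{-5}.$$
So with positive probability, $e_i$ vanishes for both error sets. The errors in $P$ then have density at most
$$2ip_1\le2\cdot7\epsilon A\cdot\frac{9p}A=126\epsilon p\le\frac p{256}.$$
Likewise, the errors in $P'$ have density at most $p'/256$. ∎
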